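# The Floor of Class-wise CMI Bounds: an Exact Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-wise conditional mutual information (CMI) bounds are meant to show which classes a model overfits and which it does not. We prove that, for every algorithm, distribution and sample size, the class-CMI bound of *every* class is at least the class-agnostic CMI bound. We determine exactly which pairs of values the two bounds can take. We then show that this floor can be subtracted, and we find the best class-generalization bound that the two values imply. Our bound is asymptotically exact for easy classes and optimal within a factor 1.18 for the others. We also find the cone generated by the vectors of class-CMI bounds, prove a sharp floor for the class-$f$-CMI bound, and improve the loss-difference bound by a factor that is optimal for rare classes.

## 1 Introduction

Neural networks overfit some classes much more than others. To study this, Laakom, Bu and Gabbouj (2024) introduced the class-generalization error and bounded it in the super-sample framework of Steinke and Zakynthinou (2020). Their class-CMI bound keeps the information terms of those super-sample pairs that contain an example of the class. In their Remark 2, they observe that the other example of such a pair may have a different label and loosen the bound. They do not quantify this effect.

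**Can a class receive a better certificate than the whole distribution?** Take ten balanced classes and a lookup table that ignores class $y$ and stores half of each other class. The generalization error of class $y$ is zero. The class-agnostic CMI bound is $0.82$, while the class-CMI bound of $y$ is $1.06$ (Section 3).

This ordering is a general law: *the class-CMI bound of a class is never below the class-agnostic bound.* The contribution of the other classes is also regular enough to be removed. Related work is discussed in Appendix A. Our contributions are the following.

- We prove the floor and find the exact joint range of the two bounds (Theorem 1).
- We bound the class-generalization error using only pairs with equal labels, with the optimal constant (Theorem 2). From this we derive the optimal correction of the class-CMI bound (Theorem 3). We also describe the bounds of all classes jointly (Theorem 4).
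- We prove sharp lower bounds on the prediction-based and loss-based variants (Theorems 5 and 6).
- We draw consequences for the standard error, subtasks and sensitive attributes (Section 4).

**Notations:** Spaces are standard Borel and logarithms are natural. Examples $Z=(X,Y)$ have law $P$. There are $K\ge2$ classes, with probabilities $p_k>0$ and conditional laws $P_k$. For the class $y$ under study, $p=p_y$, $q=1-p$, and $\bar y$ is the union of the other classes. The loss $\ell$ takes values in $[0,1]$. We write $I_z$ for disintegrated mutual information and $x_+=\max(x,0)$. Finally,
$$\kappa=\sqrt{2\log2}\approx1.177,\qquad \eta=\tfrac12\sqrt{q/(np)}.$$

## 2 Limits of Class-wise CMI Bounds

### 2.1 Weight-based bounds

The super-sample $\tilde Z$ has $n$ rows $(Z_i^-,Z_i^+)$, with all entries i.i.d. from $P$. Independent uniform signs $U_i$ select the training examples $Z_i^{U_i}$, from which a possibly randomized algorithm computes $W$. Following Definition 2 of Laakom et al. (2024), the class-generalization error is
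$$g_y=\frac1{np}\sum_{i=1}^n\mathbb E\Big[\mathbf 1\{Y_i^{-U_i}=y\}\,\ell(W,Z_i^{-U_i})-\mathbf 1\{Y_i^{U_i}=y\}\,\ell(W,Z_i^{U_i})\Big].$$

**Definition 1.** Let $J_i=\sqrt{2I_{\tilde Z}(W;U_i)}$. The *class-agnostic*, *class-CMI* and *label-matched* quantities are
$$B=\frac1n\sum_i\mathbb E J_i,\qquad B_y=\frac1{np}\sum_i\mathbb E\big[J_i\,\mathbf 1\{y\in\{Y_i^-,Y_i^+\}\}\big],\qquad M_y=\frac1n\sum_i\mathbb E[J_i\mid Y_i^-=Y_i^+=y].$$
We use the normalized values $\beta=B/\kappa$ and $b=B_y/\kappa$.

The quantity $B$ bounds the standard generalization error (Harutyunyan et al., 2021). Theorem 2 of Laakom et al. (2024) states that $|g_y|\le B_y$.

**The floor.** Our first result gives all constraints between these two bounds.

**Theorem 1 (class-CMI floor).** *For every learning problem, algorithm and class,*
$$B_y\ \ge\ B+qM_y .$$
*For every $n$ and $p\in(0,1)$, the set of attainable pairs $(\beta,b)$ is exactly*
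$$\mathcal R_p=\big\{(\beta,b):\ 0\le b\le2-p,\ \ pb\le\beta\le pb+q^2-(q-b/2)_+^2\big\}.$$

The proof, in Appendix B.2, views $J_i$ as a Jensen–Shannon distance between the two examples of row $i$. Two examples that are far from each other cannot both be close to an example of class $y$. The exact region follows because $1-J_i/\kappa$ is a positive definite kernel.

**Remark 1.** The inequality $B_y\ge B$ needs only the triangle inequality. It therefore persists if one conditions on row $i$ alone. It also persists if $J_i$ is replaced by the Hellinger, total variation or Wasserstein distance between the two conditional laws of $W$.

**Label-matched bound.** The excess $B_y-B$ controls $M_y$, and $M_y$ alone suffices to control the class.

**Theorem 2 (label-matched CMI).** *For every learning problem, algorithm and class,*
$$|g_y|\le M_y+\eta\qquad\text{and}\qquad |g_y|\le \frac{M_y}{\kappa}+5(np)^{-1/4}.$$

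The constant $1/\kappa$ is optimal, because a table that stores everything has $g_y=1$ and $M_y=\kappa$. To obtain it, we reveal the losses at a random number of fresh examples. This makes the two losses of a row nearly independent, so that their evidence about $U_i$ adds up. The full proof is in Appendix B.3.

**Optimal correction.** For $(\beta,b)\in\mathcal R_p$, let $\Gamma_n(\beta,b)$ be the supremum of $|g_y|$ over all problems and algorithms with these values of $n,p,\beta,b$. Thus $\Gamma_n$ is the best valid bound that can be computed from $B$ and $B_y$. Define
$$v=\frac{\sqrt{q^2+pb-\beta}}{q},\qquad u=\frac{\sqrt{1-\beta}-qv}{p},\qquad \Psi=1-u^2. \tag{1}$$
If pairs of all label types carry the same average information, then $B_y=(2-p)B$. We call the class *easy* if $B_y\le(2-p)B$.

**Theorem 3 (optimal class-CMI bound).** *Every algorithm satisfies*
$$\frac{M_y}{\kappa}\ \le\ \Psi\ \le\ \frac{B_y-B}{\kappa q}. \tag{2}$$
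*Moreover, at every point of $\mathcal R_p$,*
$$\Psi-\frac1n\ \le\ \Gamma_n(\beta,b)\ \le\ \Psi+5(np)^{-1/4}\qquad\text{if } b\le(2-p)\beta, \tag{3}$$
$$\frac{b}{2-p}-\frac1n\ \le\ \Gamma_n(\beta,b)\ \le\ \frac{\kappa b}{2-p}+\frac1{4\sqrt n}\qquad\text{if } b\ge(2-p)\beta. \tag{4}$$

The proof is in Appendix B.5. For easy classes, (3) identifies the limit of the optimal bound exactly. For all classes, (2) and Theorem 2 give the simple rule
$$|g_y|\le\frac{B_y-B}{q}+\eta .$$
The gain can be as large as the original bound: $\Psi$ vanishes along the whole curve $\beta=b-b^2/4$, $0\le b\le 2q$, on which $B_y$ reaches $2q\kappa$.

**Remark 2.** The lower bounds in (3) and (4) use deterministic algorithms and the 0–1 loss, but they depend on the order of the examples. At each point of $\mathcal R_p$, a permutation-invariant algorithm attains $g_y=1-u\ge\Psi/2$.

**All classes at once.** Suppose that only $B_1,\dots,B_K$ are reported. Define a linear map $A$ on $\mathbb R^K$ by $(At)_y=t_y+\sum_{k\ne y}p_kt_k$.

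**Theorem 4 (class-CMI cone).** *The map $A$ is invertible. For every algorithm, the vector $t=A^{-1}(B_1,\dots,B_K)$ satisfies $t_y\ge M_y/3$, and hence $|g_y|\le3t_y+\eta$.*

*Conversely, let $t$ have positive entries. For all small $\varepsilon>0$, some problem and algorithm have $(B_k)_k=\varepsilon At$ and $g_k=\varepsilon t_k/(2\kappa)+O(\varepsilon^2)$ for every $k$.*

The proof is in Appendix B.6. The closed cone generated by the attainable vectors is therefore exactly $A\mathbb R_+^K$. Each bound is the class's own term plus a weighted sum of the terms of the other classes. For balanced classes, it follows that no bound is below $K/(2K-1)$ times the average bound.

### 2.2 Prediction-based and loss-based bounds

Suppose that the loss depends on $W$ through a prediction $f_W(x)$. The class-$f$-CMI bound $B_y^f$ is $B_y$ with $W$ replaced in row $i$ by $(f_W(X_i^-),f_W(X_i^+))$. The class-$\Delta_yL$-CMI bound is
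$$B_y^\Delta=\frac1{np}\sum_i\mathbb E\sqrt{2I_{\tilde Z}(\Delta_i;U_i)},\qquad \Delta_i=\mathbf 1\{Y_i^-=y\}\ell(W,Z_i^-)-\mathbf 1\{Y_i^+=y\}\ell(W,Z_i^+).$$
Laakom et al. (2024, Theorems 3 and 4) show that $|g_y|\le B_y^\Delta\le B_y^f\le B_y$. For $r\in[-1,1]$, let
$$\psi(r)=\sqrt{(1+r)\log(1+r)+(1-r)\log(1-r)}\ \ge\ |r|.$$

**Theorem 5 (class-$f$-CMI floor).** *Every algorithm satisfies*
$$B_y^f\ \ge\ 2\sum_{k\ne y}p_k\,\psi\big((|g_k|-\eta)_+\big).$$
*For any values $g_k\in[-1,1]$, $k\ne y$, some classifier with these errors never errs on class $y$ and has $B_y^f=2\sum_{k\ne y}p_k\psi(g_k)$.*

Thus the class-$f$-CMI bound charges every class for at least twice the weighted overfitting of the others, up to $2\eta$. The loss-based bound has no such floor, but it loses a factor close to two.

**Theorem 6 (class-$\Delta_yL$-CMI slack).** *Every algorithm satisfies*
$$B_y^\Delta\ \ge\ (2-p)\,\psi\Big(\big(|g_y|-\tfrac1{4\sqrt n}\big)_+\Big).$$
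*In particular, $|g_y|\le B_y^\Delta/(2-p)+1/(4\sqrt n)$. For any values $g_1,\dots,g_K\in[-1,1]$ and any $\varepsilon>0$, some classifier with these errors has $B_k^\Delta\le2\psi(g_k)+\varepsilon$ for every $k$.*

The improvement is therefore optimal as $p\to0$. Both theorems are proved in Appendix B.4.

## 3 Numerical Evaluations

We evaluate the bounds in closed form for the table of the introduction. Let $p=0.1$. The table stores a fraction $a$ of class $y$ and half of each other class, and it abstains on inputs that it has not stored. Lemma 3 below gives $B$, $B_y$ and $g_y=a$. The same argument gives $B_y^f=B_y$ and $B_y^\Delta=\kappa(2a-pa^2)$.

| $g_y$ | $B$ | $B_y=B_y^f$ | $B_y^\Delta$ | $(B_y-B)/(\kappa q)$ | $\Psi$ |
|---|---|---|---|---|---|
| 0 | 0.821 | 1.060 | 0 | 0.225 | 0 |
| 0.10 | 0.834 | 1.188 | 0.234 | 0.334 | 0.190 |
| 0.25 | 0.853 | 1.376 | 0.581 | 0.494 | 0.438 |

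The last two columns omit the remainder $5(np)^{-1/4}$ and should be read as large-sample limits. In every row, a vacuous $B_y$ becomes informative once it is combined with $B$.

The corrected bound can also vanish when all three original bounds are vacuous. Let the table store nothing from class $y$ and everything else. Let both the prediction and the loss be the sum of the stored features divided by $n$. Subset sums of the features are almost surely distinct, so the loss reveals $U_i$ in every row with exactly one example of class $y$. Hence $B_y^\Delta=B_y^f=B_y=2q\kappa$, whereas $\Psi=0$.

## 4 Other applications

### 4.1 From class-wise bounds to the standard error

Corollary 4 of Laakom et al. (2024) bounds the standard error by $\sum_yp_yB_y$. Theorem 1 shows that this is never better than $B$. In contrast, their class-wise KL bound improves on its class-agnostic counterpart when the sub-Gaussian parameters are equal.

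### 4.2 Subtasks

For a target label distribution $Q$, the subtask-CMI bound of Laakom et al. (2024, Theorem 5) is $\sum_yQ(y)B_y$. By Theorem 1, it is at least $B$, however easy the target classes are. Averaging Theorem 2 over $Q$ removes this floor. If the algorithm ignores the features of the target classes, each of their $M_y$ is zero.

### 4.3 Sensitive attributes

Our inequalities never use that $Y$ is the prediction target, so they hold for any subpopulation. A group certificate built like $B_y$ is always at least $B$. Theorems 2 and 3 give certificates without this floor.

## 5 Conclusion & Future Work

Class-CMI bounds contain a floor set by the whole learning problem. We described it exactly and found the optimal way to remove it for easy classes. Two quantitative questions remain open: the factor $\kappa$ between the two sides of (4), and whether the remainder in (3) can be reduced to order $(np)^{-1/2}$.

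## Appendix A: Related work

**Class-dependent analysis.** The closest work is Laakom et al. (2024). The quantities $g_y,B_y,B_y^f,B_y^\Delta$ are theirs, as is the observation that mixed pairs can loosen a bound. Laakom et al. (2025) prove related upper bounds for fairness measures. We know of no earlier lower bound on class-wise CMI that holds for all algorithms, and no earlier bound that subtracts the class-agnostic term.

**Sharper bounds and limitations.** Class-agnostic CMI bounds have been tightened by Hellström and Durisi (2022), Wang and Mao (2023, 2024), Dong et al. (2025) and Lu et al. (2026). Single-loss information appears in Wang and Mao (2023), and the binary Jensen–Shannon comparison in Dong et al. (2025). Theorems 5 and 6 apply these ideas to mixed pairs.

Harutyunyan et al. (2022), Haghifam et al. (2023), Attias et al. (2024) and Yueksel (2026) construct problems on which class-agnostic bounds fail. Theorem 1 holds on every problem. Since $J_i\ge J_i^2/\kappa$, it also transfers any lower bound on $\frac1n\sum_iI(W;U_i\mid\tilde Z)$ to every class.

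**Tools.** Lemma 1 collects known facts about the Jensen–Shannon divergence and their standard consequences (Lin, 1991; Endres and Schindelin, 2003; Fuglede and Topsøe, 2004; Hein and Bousquet, 2005). The second inequality in (6) is the nonnegativity of an energy distance (Székely and Rizzo, 2013). Revealing random coordinates to remove correlations is the pinning method of Montanari (2008) and Raghavendra and Tan (2012).

## Appendix B: Proofs of the Theorems in Section 2

### B.1 Three lemmas

For probability measures with densities $f,g$, let $\mathrm{JS}$ be their Jensen–Shannon divergence and $d=\sqrt{2\,\mathrm{JS}}$. Let $H=(1-\int\sqrt{fg})^{1/2}$ be the Hellinger metric. We use data processing and the standard inequalities
$$H^2\le\tfrac12\mathrm{KL},\qquad \textstyle\int\sqrt{fg}\le\sqrt{1-\mathrm{TV}^2},\qquad \mathrm{TV}\le\sqrt2\,H.$$

**Lemma 1.** *(a) $d$ is a metric with values in $[0,\kappa]$, and $1-d/\kappa$ is a positive definite kernel. (b) $H\le d/\kappa$. (c) The function $\psi$ is even, convex and increasing on $[0,1]$, and $d\ge\psi(\mathrm{TV})\ge\mathrm{TV}$.*

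*Proof.* For numbers $f,g\ge0$, let
$$\Lambda(f,g)=(f+g)\log(f+g)-f\log f-g\log g=\int_0^\infty(1-e^{-tf})(1-e^{-tg})\frac{dt}{t^2}.$$
The equality holds because both expressions equal $\int_0^f\int_0^g(x+x')^{-1}dx\,dx'$. By the definition of JS,
$$k:=1-d^2/\kappa^2=\kappa^{-2}\textstyle\int\Lambda(f,g).$$
So $k$ is positive definite, takes values in $[0,1]$, and equals one on the diagonal. Hence $d=\kappa\sqrt{1-k}$ is a Hilbert space distance. The series $1-\sqrt{1-k}=\sum_{j\ge1}c_jk^j$ has positive coefficients and converges on $[0,1]$. The Schur product theorem now gives (a).

By Cauchy–Schwarz, $\Lambda(f,g)\le\sqrt{\Lambda(f,f)\Lambda(g,g)}=\kappa^2\sqrt{fg}$. This gives (b).

For (c), the expansion $\psi(r)^2=\sum_{j\ge1}r^{2j}/(j(2j-1))$ shows that $\psi$ is a weighted $\ell_2$ norm of the nonnegative convex functions $|r|^j$. Hence it has the stated shape and $\psi(r)\ge|r|$. Put $r=(f-g)/(f+g)$. Under the density $(f+g)/2$, we have $d^2=\mathbb E\psi(r)^2$ and $\mathrm{TV}=\mathbb E|r|$. Jensen's inequality finishes the proof. ∎

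Fix a row $i$ and values $c$ for the other rows. Let $\nu_z$ be the law of $W$ when the $i$-th training example is $z$ and the others are selected at random from $c$. It depends on $(i,c)$, but not on the unselected example of row $i$. Therefore
$$J_i=d(\nu_{Z_i^-},\nu_{Z_i^+}).$$
From now on, expectations involving $\nu$ also average over a uniform $i$ and a random $c$.

For $j,k$ each a class or $\bar y$, take independent $Z\sim P_j$ and $Z'\sim P_k$, and put
$$D_{jk}=\mathbb E\,d(\nu_Z,\nu_{Z'}),\qquad \rho_{jk}=1-D_{jk}/\kappa\in[0,1].$$
Splitting each row according to its labels gives
$$M_y=D_{yy},\qquad B_y=pD_{yy}+2qD_{y\bar y},\qquad B=pB_y+q^2D_{\bar y\bar y}. \tag{5}$$

Apply Lemma 1(a) to $m$ independent draws from each of $P_j$ and $P_k$, with real weights $\lambda/m$ and $\lambda'/m$. Take expectations and let $m\to\infty$. The diagonal terms vanish, leaving $\lambda^2\rho_{jj}+2\lambda\lambda'\rho_{jk}+\lambda'^2\rho_{kk}\ge0$. Consequently,
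$$\rho_{jk}^2\le\rho_{jj}\rho_{kk},\qquad 2D_{jk}\ge D_{jj}+D_{kk}. \tag{6}$$

Write $\ell_z=\ell(\cdot,z)$ and $e(z,z')=\nu_{z'}(\ell_z)-\nu_z(\ell_z)$. This is the increase of the expected loss at $z$ when $z'$ replaces $z$ in training.

**Lemma 2.** *Let $Z\sim P_k$, and let $Z'$ be independent of it. There is a number $\theta_k$ with $|\theta_k|\le\frac12\sqrt{pq/n}=p\eta$ such that*
$$\mathbb E\,e(Z,Z')=\begin{cases}g_k&\text{if }Z'\sim P,\\ g_k+\theta_k/p&\text{if }Z'\sim P_y,\\ g_k-\theta_k/q&\text{if }Z'\sim P_{\bar y}.\end{cases}$$

*Proof.* Let $\mathcal L(w)=\mathbb E\,\ell(w,Z)$. An unselected example is independent of $W$, so $g_k=\mathbb E\mathcal L(W)-\mathbb E\nu_Z(\ell_Z)$.

Let $N$ be the number of training labels equal to $y$. In the three cases, $\mathbb E\nu_{Z'}(\ell_Z)$ equals
$$\mathbb E\mathcal L(W),\qquad \frac{\mathbb E[\mathcal L(W)N]}{np},\qquad \frac{\mathbb E[\mathcal L(W)(n-N)]}{nq}.$$
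Take $\theta_k=\mathrm{Cov}(\mathcal L(W),N)/n$. Its bound follows from $\mathrm{Var}\,\mathcal L(W)\le1/4$ and $\mathrm{Var}\,N=npq$. ∎

Our examples are *lookup tables*. Features are uniform on $[0,1]$ and independent of labels. Given $u_i,v_i\in[0,1]$, the algorithm discards its $i$-th example if the feature is below $u_i$ (for label $y$) or below $v_i$ (for other labels). The output $W$ is the set of remaining examples. The loss $\mathbf 1\{z\notin W\}$ is the 0–1 loss of a table that abstains on unknown inputs.

**Lemma 3.** *For a lookup table,*
$$\rho_{yy}=\tfrac1n\textstyle\sum_iu_i^2,\quad \rho_{y\bar y}=\tfrac1n\sum_iu_iv_i,\quad \rho_{\bar y\bar y}=\tfrac1n\sum_iv_i^2,\quad g_y=1-\tfrac1n\sum_iu_i.$$

*Proof.* All $2n$ features are almost surely distinct. If both examples of row $i$ would be discarded, then $J_i=0$. Otherwise $W$ determines $U_i$ given $\tilde Z$, so $J_i=\kappa$. The test loss is one almost surely, and a training example has loss one exactly when it is discarded. ∎

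### B.2 Proof of Theorem 1

By (5) and (6),
$$B_y-B=qD_{yy}+q^2\big(2D_{y\bar y}-D_{yy}-D_{\bar y\bar y}\big)\ge qM_y.$$
The same difference equals $pqD_{yy}+q^2(2D_{y\bar y}-D_{\bar y\bar y})$. This is nonnegative for any metric, which justifies Remark 1.

For the region, put $v=\sqrt{\rho_{\bar y\bar y}}$ and $s=p\rho_{yy}+2q\rho_{y\bar y}$. Then (5) reads
$$b=2-p-s,\qquad 1-\beta=ps+q^2v^2. \tag{7}$$
Hence $q^2v^2=q^2+pb-\beta$, in agreement with (1). By (6),
$$0\le v\le1,\qquad 0\le s\le p\rho_{yy}+2qv\sqrt{\rho_{yy}}\le p+2qv. \tag{8}$$
Under (7), the conditions $s\ge0$, $v\le1$ and $s\le p+2qv$ become, respectively,
$$b\le2-p,\qquad \beta\ge pb,\qquad (q-b/2)_+^2\le q^2+pb-\beta.$$
Thus $(\beta,b)\in\mathcal R_p$.

Conversely, a point of $\mathcal R_p$ defines through (7) numbers $v\in[0,1]$ and $s\in[0,p+2qv]$. There is a unique $u\in[0,1]$ with
$$pu^2+2quv=s. \tag{9}$$
By (7), $(pu+qv)^2=1-\beta$, so this is the $u$ of (1). By Lemma 3, the table with all $(u_i,v_i)=(u,v)$ attains $(\beta,b)$. ∎

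This table is permutation-invariant, and it has $M_y=\kappa\Psi$ and $g_y=1-u$. This proves the claim in Remark 2.

### B.3 Proof of Theorem 2

By Lemma 1(c), $|e(z,z')|\le d(\nu_z,\nu_{z'})$. Averaging over $P_y\otimes P_y$ and using Lemma 2 gives $|g_y|\le M_y+\eta$.

For the second inequality, we may assume $np\ge4$, since it is trivial otherwise. We may also assume that the loss is binary. Indeed, append to each example an independent uniform $\xi\in[0,1]$ that the algorithm ignores, and use the loss $\mathbf 1\{\xi<\ell\}$. This changes neither $g_y$ nor $M_y$.

Let $\delta=(np)^{-1/4}$ and $T=\lceil\sqrt{np}\rceil$. Independently of each other and of $(i,c)$, draw
$$Z,Z',\zeta_1,\dots,\zeta_T\sim P_y,\qquad Z''\sim P,\qquad \tau\ \text{uniform on }\{0,\dots,T-1\}.$$
Given these draws, consider the following functions of $w$:
$$V=(\ell(w,\zeta_j))_{j\le\tau},\qquad L=\ell(w,Z),\qquad L'=\ell(w,Z').$$
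We use the following laws.

- Under $\nu_Z$: the law $\mu$ of $(V,L,L')$, and the conditional law $\alpha$ of $L$ given $V$.
- Under $\nu_{Z'}$: the law $\mu'$ of $(V,L,L')$, and the conditional law $\alpha'$ of $L'$ given $V$.
- Under $\nu_{Z''}$: the law $\pi$ of $V$, and the conditional laws $r,r'$ of $L,L'$ given $V$.

Conditional laws given null events are set to the point mass at zero. Define
$$\tilde\mu(a,l,l')=\pi(a)\,\alpha(l|a)\,r'(l'|a),\qquad \tilde\mu'(a,l,l')=\pi(a)\,r(l|a)\,\alpha'(l'|a).$$

*Step 1: the two losses are nearly independent given $V$.* Let $\mu^\circ(a,l,l')=\mu_{V,L'}(a,l')\,\alpha(l|a)$. Then $\mathrm{KL}(\mu\|\mu^\circ)=I(L;L'\mid V)$, computed under $\nu_Z$. For fixed draws and $W\sim\nu_Z$, the chain rule gives
$$\sum_{t=0}^{T-1}I\big(L;\ell(W,\zeta_{t+1})\,\big|\,\ell(W,\zeta_1),\dots,\ell(W,\zeta_t)\big)\le\log2.$$
For each $t$, replacing $\zeta_{t+1}$ by $Z'$ does not change the expectation of the $t$-th term. Hence $\mathbb E\,\mathrm{KL}(\mu\|\mu^\circ)\le(\log2)/T$, and
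$$\mathbb E H(\mu,\mu^\circ)\le\sqrt{(\log2)/(2T)}\le\kappa\delta/2.$$

*Step 2: one training example barely affects $(V,L')$.* Let $h=H(\mu^\circ,\tilde\mu)$. Both laws generate $L$ through $\alpha$. Thus $h$ is the Hellinger distance between the laws of $F=(V,L')$ under $\nu_Z$ and $\nu_{Z''}$.

Condition on $\tau$, $Z'$ and the $\zeta_j$. Then $F$ is a fixed function of $W$ with at most $2^{\tau+1}$ values. The selectors are independent given $\tilde Z$, so
$$\sum_iI_{\tilde Z}(F;U_i)\le I_{\tilde Z}(F;U_1,\dots,U_n)\le(\tau+1)\log2.$$
The $i$-th term is the JS divergence between the laws of $F$ under $\nu_{Z_i^+}$ and $\nu_{Z_i^-}$. The pair $(Z,Z'')$ has the law of $(Z_i^+,Z_i^-)$ given $Y_i^+=y$, an event of probability $p$. Lemma 1(b) says that $H^2\le\mathrm{JS}/\log2$. Therefore
$$\mathbb Eh^2\le\frac{\mathbb E(\tau+1)}{np}=\frac{T+1}{2np}\le\delta^2.$$
Together with Step 1 and the symmetry between $Z$ and $Z'$, this gives
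$$\mathbb EH(\mu,\tilde\mu)=\mathbb EH(\mu',\tilde\mu')\le(\kappa/2+1)\,\delta. \tag{10}$$

*Step 3: independent evidence adds up.* Let $m(a)=r(1|a)-\alpha(1|a)$ and $m'(a)=r'(1|a)-\alpha'(1|a)$. Let $\bar m,\bar m'$ be their means under $\pi$. The affinity $\int\sqrt{fg}$ is multiplicative on products, so
$$H^2(\tilde\mu,\tilde\mu')\ge\sum_a\pi(a)\Big[1-\sqrt{(1-m(a)^2)(1-m'(a)^2)}\Big]\ge\sum_a\pi(a)\,\frac{m(a)^2+m'(a)^2}{2}\ge\Big(\frac{\bar m+\bar m'}2\Big)^2.$$
By symmetry, $\mathbb E\bar m=\mathbb E\bar m'$. By data processing and Lemma 1(b), $\mathbb EH(\mu,\mu')\le M_y/\kappa$. The triangle inequality and (10) now give
$$|\mathbb E\bar m|\le\mathbb EH(\tilde\mu,\tilde\mu')\le M_y/\kappa+(\kappa+2)\,\delta.$$

*Step 4: conclusion.* By the definitions,
$$\bar m-e(Z,Z'')=\sum_a\big(\mu_V(a)-\pi(a)\big)\,\alpha(1|a).$$
Its absolute value is at most $\mathrm{TV}(\mu_V,\pi)\le\sqrt2\,h$. Lemma 2 gives $\mathbb E\,e(Z,Z'')=g_y$. Hence $|g_y|\le M_y/\kappa+(\kappa+2+\sqrt2)\,\delta$, and $\kappa+2+\sqrt2<5$. ∎

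### B.4 Proofs of Theorems 5 and 6

**Lower bound in Theorem 5.** Consider a row with an example $z$ of class $k\ne y$ and an example $z'$ of class $y$. The predictions determine $\ell_z\in[0,1]$. By Lemma 1(c), the row's square-root information term is at least $\psi(e(z,z'))$. Such rows have probability $2pp_k$. Jensen's inequality and Lemma 2 give
$$B_y^f\ge2\sum_{k\ne y}p_k\,\psi(g_k+\theta_k/p).$$
The claim follows from $|\theta_k|/p\le\eta$.

**Lower bound in Theorem 6.** If $z$ is the only example of class $y$ in its row, then $\Delta_i=\pm\ell_z$. The term is again at least $\psi(e(z,z'))$.

If both examples have class $y$, then $\Delta_i\in[-1,1]$, and its two conditional means differ by $e(z,z')+e(z',z)$. The term is then at least $\psi\big((e(z,z')+e(z',z))/2\big)$.

Lemma 2 and convexity give
$$B_y^\Delta\ge2q\,\psi(g_y-\theta_y/q)+p\,\psi(g_y+\theta_y/p)\ge(2-p)\,\psi\Big(g_y-\frac{\theta_y}{2-p}\Big).$$
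The claim follows from $|\theta_y|\le1/(4\sqrt n)$.

**Examples.** Let $\gamma_k$ be the prescribed errors. Let the features of class $k$ be uniform on $[k,k+1)$. Split each interval into $m$ equal bins, and let the algorithm draw an independent uniform threshold in $[0,1]$ for each bin.

At $x\in[k,k+1)$, the classifier predicts $k$ if the threshold of the bin is below

- $(1+\gamma_k)/2$, when $x$ is a training feature;
- $(1-\gamma_k)/2$, otherwise.

In all other cases it predicts a fixed label different from $k$. Under the 0–1 loss, $g_k=\gamma_k$. The laws of the prediction at a selected and at an unselected example of class $k$ are at $d$-distance $\psi(\gamma_k)$.

For Theorem 5, modify the classifier so that it always predicts $y$ on $[y,y+1)$. A row with labels $y$ and $k\ne y$ then contributes exactly $\psi(\gamma_k)$. A row with two labels $y$ contributes zero. This gives the stated equality.

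For Theorem 6, use the unmodified classifier. A row with exactly one example of class $k$ contributes $\psi(\gamma_k)$. If both examples have class $k$ and lie in different bins, their losses are independent given $\tilde Z$ and $U_i$. Changing their laws one at a time, the triangle inequality bounds the term by $2\psi(\gamma_k)$. The bins coincide with probability $1/m$. Hence
$$B_k^\Delta\le2(1-p_k)\psi(\gamma_k)+p_k\big(2\psi(\gamma_k)+\kappa/m\big)\le2\psi(\gamma_k)+\kappa/m.$$
Taking $m\ge\kappa/\varepsilon$ completes the proof. ∎

### B.5 Proof of Theorem 3

**Upper bounds.** The function $x\mapsto px^2+2qvx$ is strictly increasing on $[0,1]$. So (8) and (9) give $u\le\sqrt{\rho_{yy}}$, which is $M_y/\kappa\le\Psi$.

The table at the end of Appendix B.2 has the same $(\beta,b)$ and has $M_y=\kappa\Psi$. Applying Theorem 1 to it gives $b\ge\beta+q\Psi$. This proves (2).

The upper bound in (3) follows from (2) and Theorem 2. For (4), the proof of Theorem 6 applies to any loss in $[0,1]$, and $B_y^\Delta\le B_y$ by data processing.

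**Lower bounds.** By (7),
$$(2-p)\beta-b=q^2\big(s-(2-p)v^2\big). \tag{11}$$
By Lemma 3, a table attains $(\beta,b)$ whenever $v_i^2$ has average $v^2$ and $pu_i^2+2qu_iv_i$ has average $s$.

Suppose that $b\le(2-p)\beta$. Then (9) and (11) give $v\le u$. If $u=0$, take all $u_i=v_i=0$, which gives $g_y=1=\Psi$. Otherwise let $\lambda=\lceil nu^2\rceil/n$. Take $(u_i,v_i)=(u,v)/\sqrt\lambda$ on $n\lambda$ rows and $(0,0)$ on the others. These values lie in $[0,1]$ and have the required averages. Moreover,
$$g_y=1-u\sqrt\lambda\ge1-\lambda\ge\Psi-1/n.$$

Suppose now that $b\ge(2-p)\beta$. Then $\sigma:=s/(2-p)\le v^2$ by (11). Write $[x]=\min(1,x_+)$ and set
$$v_i^2=[nv^2-i+1],\qquad \sigma_i=[n\sigma-i+1].$$
These sequences have averages $v^2$ and $\sigma$, and $\sigma_i\le v_i^2$. We can therefore choose $u_i\in[0,v_i]$ with $pu_i^2+2qu_iv_i=(2-p)\sigma_i$. The resulting table attains $(\beta,b)$. At most $\lceil n\sigma\rceil$ of the $u_i$ are nonzero, so
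$$g_y\ge1-\sigma-\frac1n=\frac b{2-p}-\frac1n.\qquad∎$$

### B.6 Proof of Theorem 4

Fix $y$, and let $r_k=p_k/(1-p_k)$ and $R=\sum_{k\ne y}r_k\ge q$. Suppose that $(B_k)_k=At$, that is, $B_k=(1-p_k)t_k+\sum_jp_jt_j$. Substitution gives
$$(1+qR)\,t_y=B_y-\sum_{k\ne y}r_k(B_k-B_y). \tag{12}$$
This holds for every $y$ and every real vector $t$. Thus $A$ is injective, and hence invertible.

For classes $j,k\ne y$, put $G_{jk}=D_{jy}+D_{ky}-D_{jk}$. The triangle inequality gives $G_{jk}\ge0$, and (6) gives
$$G_{kk}\ge M_y,\qquad \sum_{j,k\ne y}p_jp_kG_{jk}=q^2(2D_{y\bar y}-D_{\bar y\bar y})\ge q^2M_y. \tag{13}$$
Let $h_k=p_kG_{kk}+2\sum_{j\ne k,y}p_jG_{jk}$. From $B_k=p_kD_{kk}+2\sum_{j\ne k}p_jD_{jk}$, we obtain
$$B_k-B_y=2(1-p_k)D_{ky}-pM_y-h_k\qquad(k\ne y).$$
Inserting this in (12) cancels the terms $D_{ky}$ and leaves
$$(1+qR)\,t_y=p(1+R)M_y+S,\qquad S=\sum_{k\ne y}r_kh_k.$$

We bound $S$ in two ways. Since $r_k\ge p_k$, the second part of (13) gives $S\ge q^2M_y$. Since $r_kp_k=r_k-p_k$, the first part gives $S\ge(R-q)M_y$. We combine these with weights $2/3$ and $1/3$, and use $p(1+R)\ge1-q^2$:
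$$3(1+qR)\,t_y\ge\big(3-q^2+R-q\big)M_y\ge\big(1+q^2+q(R-q)\big)M_y=(1+qR)M_y.$$
Thus $t_y\ge M_y/3$, and Theorem 2 gives the bound on $|g_y|$.

For the converse, let a table store the examples of class $k$ whose feature exceeds $1-a_k$. As in Lemma 3, $g_k=a_k$ and $D_{jk}=\kappa(a_j+a_k-a_ja_k)$. So $a\mapsto(B_k)_k$ is a polynomial map that fixes the origin and has invertible derivative $2\kappa A$ there. By the inverse function theorem, for small $\varepsilon$ it takes the value $\varepsilon At$ at a point $a=\varepsilon t/(2\kappa)+O(\varepsilon^2)$. Since $t$ has positive entries, this point lies in $[0,1]^K$ for small $\varepsilon>0$. ∎
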